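# Which Part of a Mis-alignment Is Not Secret?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sequence is obtained from $n$ iid symbols of side-information by deleting each symbol independently with probability $d$. We ask which facts about the deletion pattern can be deduced with certainty from the two sequences. If there are $q$ letters, each of positive probability, the answer changes at $d=1-1/q$. Below this threshold we find the exact limiting law of the number of positions from which a source symbol could have come. For binary sequences and $d<1/2$, the limiting fraction of source bits whose run can be identified is $(1-2d)^2/(1-d)^4$, whatever the bias, and the fraction of detectable deletions also has a closed form. At the threshold, the expected number of symbols with a certain origin tends to $q/(q-1)$, and the probability that there is one is of order $1/\log n$. These results come from a branching process hidden in the greedy alignment algorithm. We also show that, below the threshold, the deletion pattern reconstructed by this algorithm is asymptotically iid if and only if the letters are equiprobable.

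## I. Introduction

In [1], Ma, Ramchandran and Tse compress a source $\mathbf X$ with the help of mis-aligned side-information $\mathbf Y$. In the pure deletion case, their encoder aligns the sequences greedily and describes the deletions only up to the runs of $\mathbf Y$. The design rests on two observations. Part of the deletion pattern, called "nature's secret" in [1], [2], cannot be recovered from $\mathbf X$ and $\mathbf Y$. When deletions are rare, however, the runs can almost always be identified. This suggests a question: when deletions are not rare, how much of the alignment is *not* secret?

Consider the pair

$$\mathbf Y=(1,0,1,1,0,0,1,0,1,0),\qquad \mathbf X=(1,1,1,0,0,1,0).$$

Greedy matching from the left places $\mathbf X$ at positions $(1,3,4,5,6,7,8)$. Greedy matching from the right gives $(1,3,4,6,8,9,10)$, and every other alignment lies between these two. So the origins of the first three source bits are certain. The fourth is known up to a run, and the last three are not. Of the three deletions, only that of $Y_2$ can be detected. In this paper we determine how often such things happen for iid side-information and iid deletions.

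For small $d$, the ambiguity of the alignment is analyzed in [1], [2], [3] by isolating the deletions from one another. For unbiased bits and $d<1/2$, Mitzenmacher [4, Sec. 3] and Peres and Zhai [5, Sec. 2] showed that the greedy alignment stays close to the true one. Its error is then a reflected random walk [5, Lemma 2.5], from which the simplest unbiased cases of our formulas could also be derived. That description uses the symmetry between $0$ and $1$, which biased sequences lack. Bakirtas and Erkip [6] studied the certain detection of deletions, with a bound that is useful when the alphabet grows polynomially with $n$. Extremal alignments for longest common subsequences are studied in [7]. Recently, Jeong and Pernice [8] bounded the number of alignments, and proved that for unbiased bits the mutual information rate is positive for all $d<1$. Our results concern what all alignments have in common, for a fixed alphabet and an arbitrary letter distribution.

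There are two key ideas. (1) Questions about certainty reduce to asking whether $\mathbf X$, extended by a short word, is still a subsequence of $\mathbf Y$. (2) The limiting probability of this event factorizes over the letters of the word. An extra letter displaces some source symbols, which displace others in turn, and these displacements form independent family trees. The device in (2) is Kendall's view of a busy period as a branching process [9]. As far as we know, it has not been applied to alignment before.

Section II fixes the model. Section III gives the exact formulas, Section IV treats the threshold, and Section V returns to the greedy algorithm used in [1]. The proofs are in the appendices.

*Notation:* Words are written in boldface and concatenated by juxtaposition. We write $\mathbf u\preceq\mathbf v$ if $\mathbf u$ is a subsequence of $\mathbf v$. The positive constants $c,C$ may change from line to line, and depend only on the letter distribution and on $d$.

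## II. Problem Setup

Let $\mathbf Y=(Y_1,\dots,Y_n)$ be iid over an alphabet of $q\ge2$ letters, with $\mathbb P(Y_t=a)=p_a>0$. The deletion pattern $\mathbf D$ is iid Bernoulli$(d)$ and independent of $\mathbf Y$, where $0<d<1$. Put $r:=1-d$. Position $t$ is *retained* if $D_t=0$, and $\mathbf X$ is the word of retained symbols.

For an interval $I$ of positions, $\mathbf Y_I$ is the corresponding part of $\mathbf Y$, and $\mathbf X_I$ is the word of symbols retained in $I$. Thus subscripts, as in $\mathbf X_{<t}$, always refer to positions of $\mathbf Y$.

An *alignment* is an embedding of $\mathbf X$ in $\mathbf Y$ as a subsequence. Given $(\mathbf X,\mathbf Y)$, all alignments are equally likely to be the true one. A fact is therefore certain exactly when it holds in all of them.

- A *candidate* of a source symbol is a position to which some alignment maps it.
- An *anchor* is a source symbol with only one candidate. We identify it with its position, and write $A_n$ for the number of anchors.
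- A deletion is *detected* if no alignment uses its position.

The symbol retained at $t$ has $t'$ as a candidate if and only if

$$Y_{t'}=Y_t,\qquad \mathbf X_{<t}\preceq\mathbf Y_{<t'},\qquad \mathbf X_{>t}\preceq\mathbf Y_{>t'}. \tag{2.1}$$

For $t'<t$ the third condition is automatic, and for $t'>t$ the second is.

An alignment within an interval extends to any larger interval, by mapping the other symbols to their true positions. Hence enlarging the interval can only add candidates. We call this property *monotonicity*. A limit *in the bulk* is one in which $t\to\infty$ and $n-t\to\infty$.

## III. Exact Formulas

### A. A product formula

The function $(1-s)(d+rs)/s$ decreases strictly from $\infty$ to $0$ on $(0,1]$. So for each $u\ge0$ there is a unique $s_a(u)\in(0,1]$ such that

$$u\,s_a(u)=p_a\,(1-s_a(u))\,(d+rs_a(u)). \tag{3.1}$$

The function

$$F(u):=\sum_a\frac{r s_a(u)}{d+rs_a(u)}$$

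is continuous and decreases strictly from $F(0)=rq$ to $0$. If $d<1-1/q$, let $\theta>0$ be the solution of $F(\theta)=1$. Otherwise let $\theta:=0$. Define

$$s_a:=s_a(\theta),\qquad \mu_a:=p_a(d+rs_a),\qquad G:=\sum_a p_as_a .$$

If $d<1-1/q$, every $s_a$ is less than $1$. Otherwise every $s_a$ equals $1$.

**Theorem 1.** For every $d\in(0,1)$ and every word $\mathbf w=(w_1,\dots,w_k)$, as $n\to\infty$,

$$\mathbb P(\mathbf w\mathbf X\preceq\mathbf Y)=\mathbb P(\mathbf X\mathbf w\preceq\mathbf Y)\ \uparrow\ \prod_{i=1}^k s_{w_i}.$$

Moreover,

$$\theta=1-\sum_a\mu_a=r(1-G),\qquad s_a=\frac{\mu_a}{\theta+\mu_a}. \tag{3.2}$$

Appendix A contains the proof, in which $s_a$ appears as an extinction probability. The threshold can be understood as follows. Finding the letter $a$ in $\mathbf Y$ takes $1/p_a$ positions on average. While we search, displaced copies of each letter $b$ accumulate at rate $rp_b$, and each of them will need $1/p_b$ positions in turn. Work therefore arrives at rate $rq$, regardless of the letter distribution.

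### B. Examples

Let $d<1-1/q$. For equiprobable letters, $F(\theta)=1$ gives

$$s_a=G=\frac{d}{(q-1)r}.$$

For binary sequences of any bias, $F(\theta)=1$ is equivalent to

$$s_0s_1=(d/r)^2. \tag{3.3}$$

With $\alpha_a:=rp_a+d(1-p_a)$, substitution in (3.1) and (3.3) verifies that

$$s_0=\frac{d\alpha_0}{r\alpha_1},\qquad s_1=\frac{d\alpha_1}{r\alpha_0},\qquad \theta=\frac{p_0p_1(1-2d)}{\alpha_0\alpha_1}. \tag{3.4}$$

### C. Locating the source symbols

Consider the symbol retained at $t$. Let $N^-$ and $N^+$ count its candidates to the left and to the right of $t$. Let $R^-$ and $R^+$ count the runs of $\mathbf Y$, to the left and to the right of its own run, that contain one of its candidates.

**Theorem 2.** Let $d<1-1/q$, and condition on $D_t=0$ and $Y_t=a$.

1. $N^-$ and $N^+$ are independent, and $\mathbb P(N^\pm\ge k)\to s_a^k$ in the bulk. Hence the symbol has exactly $k$ candidates with limiting probability $k(1-s_a)^2s_a^{k-1}$.
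2. If $q=2$, then $R^-$ and $R^+$ are independent, and $\mathbb P(R^\pm\ge k)\to(d/r)^{2k}$ in the bulk. Hence, for every bias and both values of $a$, the run of the symbol is certain with limiting probability

$$\frac{(1-2d)^2}{(1-d)^4}.$$

The proof is in Appendix B. Bias makes the frequent letter easier to displace and the rare letter harder to displace. Moving a bit to another run requires room for one letter of each kind, and by (3.3) the two effects cancel exactly.

### D. Detecting the deletions

**Theorem 3.** Let $d\in(0,1)$. Given $D_t=1$ and $Y_t=a$, the probability that this deletion is detected decreases in the bulk to a limit $\delta_a$.

1. With $e_a:=p_a/(1-G+p_as_a)$, we have $1-2e_a\le\delta_a\le1-e_a$. Moreover, $\delta_a>0$ if and only if $d<1-1/q$.
2. If $\kappa:=\sum_ap_a^2<r$, then for all $n$ and $t$,

$$\mathbb P(\text{the deletion at }t\text{ is not detected}\mid D_t=1)\le\frac{2r\kappa}{r-\kappa}.$$

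3. Let $q=2$ and $d<1/2$, and let $b$ be the letter other than $a$. Put

$$x:=\frac{dp_b}{1-dp_a},\qquad y:=\frac{rp_b}{1-dp_a},\qquad \zeta:=\frac{2y}{1+\sqrt{1-4xy}}.$$

   Then

$$\delta_a=\frac{(1-x-y)^2}{\sqrt{1-4xy}}\left(\frac{\zeta}{1-\zeta}-\frac{d^2}{r^2}\cdot\frac{\zeta}{1-s_b\zeta}\right)^2 .$$

The proof is in Appendix C. A deleted letter escapes detection when the nearest retained copy of that letter, on either side, can be moved onto it. Each side allows this with limiting probability $e_a$.

*Remark 1.* In the database matching problem of [6], a symbol is a column of $B$ iid entries, each of entropy $H>0$ bits. Theorem 3 of [6] bounds the detection probability from below by $1-\epsilon-nr2^{-B(H-\epsilon)}$, which is informative only when $B$ is at least of order $\log n$. In this setting $\kappa=\kappa_1^B$, where $\kappa_1<1$ is the collision probability of one entry. By part 2, for fixed $d$ and a fixed entry distribution, $B=O(\log(1/\eta))$ suffices to detect a given deletion with probability $1-\eta$, for every $n$.

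### E. Comparison of biased and unbiased sequences

Table I evaluates the formulas for binary sequences. Bias greatly reduces the numbers of anchors and of detected deletions. It has no effect on identification up to runs, which is the resolution at which the algorithm of [1] works.

**Table I.** Limiting probabilities, averaged over the letter.

| $d$ | Anchor, $p_1=0.5$ | Anchor, $p_1=0.1$ | Run certain, any $p_1$ | Deletion detected, $p_1=0.5$ | Deletion detected, $p_1=0.1$ |
|---|---|---|---|---|---|
| 0.10 | 0.790 | 0.315 | 0.975 | 0.209 | 0.073 |
| 0.25 | 0.444 | 0.118 | 0.790 | 0.131 | 0.043 |
| 0.40 | 0.111 | 0.032 | 0.309 | 0.038 | 0.010 |

## IV. Behavior at the Threshold

The density of anchors vanishes at $d=1-1/q$. The next theorem describes what remains.

**Theorem 4.** For every letter distribution with all $p_a>0$, the following hold as $n\to\infty$.

1. If $d<1-1/q$, then $A_n/n\to r\sum_ap_a(1-s_a)^2>0$ in probability.
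2. If $d=1-1/q$, then

$$\mathbb E[A_n]\to\frac{q}{q-1},\qquad \mathbb P(A_n\ge1)=\Theta\!\left(\frac1{\log n}\right).$$

3. If $d>1-1/q$, then $\mathbb P(A_n\ge1)\le Ce^{-cn}$.

The proof is in Appendix D. Position $t$ is an anchor when two independent queues, started at $t$, survive to the two ends of the sequence. At the threshold this has probability of order $1/\sqrt{t(n-t+1)}$, which sums to a constant. Given one anchor, another appears at distance $m$ with probability of order $1/m$. So there is usually no anchor at all, but given that there is one, the expected number is of order $\log n$.

*Remark 2.* The same order $1/\log n$ governs points of increase of random walks, and our last step, which conditions on the first anchor, follows Peres [10]. The additional difficulty here is that the two queues running between a pair of anchors read the same data in opposite directions, and are not functions of a single random walk.

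## V. The Output of the Greedy Alignment

In this section $n=\infty$, to avoid end effects. The greedy algorithm reads $Y_1,Y_2,\dots$. It matches $Y_t$ if $Y_t$ equals the first unmatched source symbol, and then sets $\widehat D_t=0$. Otherwise it sets $\widehat D_t=1$. As in [1], let

$$\Delta_t:=\sum_{i\le t}(D_i-\widehat D_i)$$

be its lead over the true alignment.

**Theorem 5.** Let $d<1-1/q$, and let $t\to\infty$.

1. $\mathbb P(\Delta_t\ge k)\to G^k$ for every $k\ge0$.
2. For every $k\ge1$,

$$\mathbb P(\widehat D_{t+1}=\dots=\widehat D_{t+k}=1)\to\sum_a\frac{rs_a}{d+rs_a}\,(1-\theta-\mu_a)^k .$$

3. The finite-dimensional distributions of $(\widehat D_{t+i})_{i\ge1}$ converge to those of an iid Bernoulli$(d)$ sequence if and only if $p_a=1/q$ for all $a$.

The proof is in Appendix E. Part 3 is an analogue of Burke's theorem for queues [11]. With equiprobable letters, the algorithm misplaces a positive fraction of the deletions, yet its output has the same limiting law as the true pattern.

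*Remark 3.* Appendix A of [1] describes $(\Delta_t)$ as a birth–death chain for every bias, in order to argue that it returns quickly to $0$. The transition probabilities given there yield a geometric law with ratio $d/r$. By (3.4), the true ratio is

$$G=\frac dr\left(p_0\frac{\alpha_0}{\alpha_1}+p_1\frac{\alpha_1}{\alpha_0}\right),$$

which is larger unless $p_0=1/2$. For $p_1=d=0.1$ the two ratios are $0.111$ and $0.458$. That description is therefore exact only for unbiased bits, although the limiting law is geometric for every bias.

## VI. Concluding Remarks

For iid side-information and iid deletions, the part of the alignment that is certain is governed by a branching process. This gives exact laws for the possible origins of a symbol, the order of the probability that an anchor exists at $d=1-1/q$, and the exact law of the greedy lead. We have not computed the entropy $H(\mathbf D\mid\mathbf X,\mathbf Y)$ of the part that stays secret. Two further problems remain open: (1) whether $\log n\cdot\mathbb P(A_n\ge1)$ converges at the threshold, and (2) what replaces Theorem 1 for Markov side-information, where the family trees are no longer independent.

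## Appendix A: Proof of Theorem 1

The two probabilities are equal by reversal of the sequence. Extend $(Y_t,D_t)$ to all $t\ge1$. We establish three claims: (i) the event $\mathbf w\mathbf X\preceq\mathbf Y$ is the emptying of a queue, (ii) the emptying time is a sum of independent contributions from the letters of $\mathbf w$, and (iii) the contribution of the letter $a$ is finite with probability $s_a$.

*Proof of (i).* Start a queue with content $\mathbf w$ and head $w_1$. At step $t$, append $Y_t$ to the tail if $D_t=0$, and then remove the head if it equals $Y_t$. Stop at the first time $T_{\mathbf w}\le\infty$ at which the queue is empty.

By induction, for $t\le T_{\mathbf w}$ the queue is the part of $\mathbf w\mathbf X_{\le t}$ left unmatched by greedy matching into $\mathbf Y_{\le t}$. Greedy matching finds an embedding whenever one exists. Also, once the queue is empty, all later retained symbols can be mapped to their true positions. Hence

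$$\mathbf w\mathbf X_{\le n}\preceq\mathbf Y_{\le n}\iff T_{\mathbf w}\le n. \tag{A.1}$$

*Proof of (ii).* When a letter $a$ reaches the head, it stays there up to and including the next position with $Y_t=a$. Call this stretch of positions its *service*, and call the symbols retained in the stretch its *children*.

Each service begins after a stopping time. So, given all earlier services, its content has a law that depends only on $a$. The queue is therefore the breadth-first exploration of a multitype Galton–Watson forest with roots $w_1,\dots,w_k$, and $T_{\mathbf w}$ is the total length of all services in the forest. The trees are independent, so $T_{\mathbf w}$ has the law of a sum of independent copies of $T_{w_1},\dots,T_{w_k}$.

*Proof of (iii).* For $0<z<1$ let $\phi_a:=\mathbb E[z^{T_a}]\in(0,1)$, with $z^\infty=0$. Put $g_a:=zp_a(d+r\phi_a)$ and

$$\vartheta:=1-\sum_bg_b=1-z+zr\sum_bp_b(1-\phi_b)>0 . \tag{A.2}$$

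A service of $a$ consists of some letters other than $a$, followed by one $a$. Each position contributes a factor $z$, and each retained $b$ contributes a further factor $\phi_b$. Hence

$$\phi_a=\frac{g_a}{1-\sum_{b\ne a}g_b}=\frac{g_a}{\vartheta+g_a}. \tag{A.3}$$

Equivalently,

$$\vartheta\phi_a=zp_a(1-\phi_a)(d+r\phi_a), \tag{A.4}$$

so $\phi_a=s_a(\vartheta/z)$. Substituting (A.4) into (A.2) gives

$$\vartheta\,\bigl(1-F(\vartheta/z)\bigr)=1-z . \tag{A.5}$$

As $z\uparrow1$, $\phi_a$ increases to $\mathbb P(T_a<\infty)$, and $\vartheta$ decreases to some $\vartheta_1\ge0$. By (A.5), $F(\vartheta_1)\le1$ and $\vartheta_1(1-F(\vartheta_1))=0$.

If $rq>1$, the first condition excludes $\vartheta_1=0$, so $F(\vartheta_1)=1$. If $rq\le1$, then $F<1$ on $(0,\infty)$, so $\vartheta_1=0$. In both cases $\vartheta_1=\theta$, and thus $\mathbb P(T_a<\infty)=s_a$. Letting $z\uparrow1$ in (A.2) and (A.3) gives (3.2). ∎

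## Appendix B: Proof of Theorem 2

By (2.1), the candidates to the left of $t$ are the positions $t'<t$ with $Y_{t'}=a$ and $\mathbf X_{<t}\preceq\mathbf Y_{<t'}$. The latter condition is preserved when $t'$ increases. So $N^-\ge k$ exactly when the $k$th copy of $a$ to the left of $t$ exists and is a candidate. The right side is symmetric, and we obtain

$$N^-\ge k\iff\mathbf X_{<t}\,a^k\preceq\mathbf Y_{<t},\qquad N^+\ge k\iff a^k\,\mathbf X_{>t}\preceq\mathbf Y_{>t}. \tag{B.1}$$

Now let $q=2$ and $b\ne a$. Let $t'$ be the last position of the $k$th run of $a$'s to the left of the run containing $t$. Then $R^-\ge k$ exactly when $t'$ exists and is a candidate. This $t'$ is also the first position used by the rightmost embedding of $(ab)^k$ in $\mathbf Y_{<t}$. Hence

$$R^-\ge k\iff\mathbf X_{<t}\,(ab)^k\preceq\mathbf Y_{<t},\qquad R^+\ge k\iff(ba)^k\,\mathbf X_{>t}\preceq\mathbf Y_{>t}.$$

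In both displays, the two events depend on disjoint sets of positions, neither of which contains $t$. This proves independence. Theorem 1 gives the limits $s_a^k$ and $(s_0s_1)^k$, and (3.3) evaluates the latter. Finally, $(1-d^2/r^2)^2=(1-2d)^2/r^4$. ∎

## Appendix C: Proof of Theorem 3

Extend the sequences to all integer positions. By monotonicity, the detection probability decreases to the probability $\delta_a$ that no alignment of any finite interval uses $t$.

Let $\mathbf w$ be the word retained strictly between $t$ and the first retained $a$ to its right. Let $\mathbf v$ be the word retained strictly between the last retained $a$ to its left and $t$. By (2.1), if $t$ is a candidate of a symbol on one side, then it is a candidate of the nearest retained $a$ on that side. So the deletion escapes detection exactly when, on some finite interval,

$$\mathbf X_{<t}\,\mathbf w\preceq\mathbf Y_{<t}\quad\text{or}\quad \mathbf v\,\mathbf X_{>t}\preceq\mathbf Y_{>t}. \tag{C.1}$$

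*Proof of part 1.* The word $\mathbf w$ is independent of the positions to the left of $t$. It equals a given word $(w_1,\dots,w_k)$ containing no $a$ with probability $p_a\prod_i p_{w_i}$. By Theorem 1, the first event in (C.1) has probability

$$p_a\sum_{k\ge0}(G-p_as_a)^k=e_a .$$

The second event has the same probability, and the two bounds follow. If $d\ge1-1/q$, then $e_a=1$ and $\delta_a=0$.

If $d<1-1/q$, fix $b\ne a$. Suppose that $t-1$ and $t+1$ are retained $b$'s, and that on every finite interval $\mathbf X_{<t-1}b\not\preceq\mathbf Y_{<t-1}$ and $b\mathbf X_{>t+1}\not\preceq\mathbf Y_{>t+1}$. The first event in (C.1) would imply $\mathbf X_{<t-1}bb\preceq\mathbf Y_{<t-1}b$, which is impossible. The second is excluded in the same way. Thus $\delta_a\ge(rp_b(1-s_b))^2>0$.

*Proof of part 2.* Since $1/q\le\kappa<r$, we have $\theta>0$. By (3.2), the bound $\mu_a\le p_a$, and Jensen's inequality,

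$$\frac1r=\frac{1-G}{\theta}=\sum_a\frac{p_a}{\theta+\mu_a}\ge\sum_a\frac{p_a}{\theta+p_a}\ge\frac1{\theta+\kappa}.$$

So $\theta\ge r-\kappa$. Also $e_a\le p_a/(1-G)=rp_a/\theta$. By monotonicity, the probability in question is at most $2\sum_ap_ae_a\le2r\kappa/(r-\kappa)$.

*Proof of part 3.* Now $\mathbf v=b^k$ and $\mathbf w=b^l$ for some $k,l\ge0$. In the setting of Appendix A, define

$$\psi(k,l):=\mathbb P\bigl(\mathbf X\text{ begins with }b^la,\ T_{b^k}=\infty\bigr),$$

so that $\psi(0,l)=0$. The two sides of $t$ are independent and are mirror images in law. Hence (C.1) gives

$$\delta_a=\sum_{k,l\ge1}\psi(k,l)\,\psi(l,k).$$

Before the first retained $a$, the queue holds only $b$'s. A deleted $a$ or a retained $b$ leaves it unchanged, and a deleted $b$ shortens it by one. Ignore the deleted $a$'s. Each remaining position is then a deleted $b$, a retained $b$ or a retained $a$, with probabilities $x$, $y$ and $1-x-y$ respectively.

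For the queue to survive, the number $i$ of deleted $b$'s before the first retained $a$ must be less than $k$. The queue then becomes $b^ja$ with $j=k-i$, and it survives forever with probability $\eta_j:=1-s_as_b^j$. Therefore

$$\psi(k,l)=(1-x-y)\sum_{\substack{i+j=k\\ i\ge0,\ j\ge1}}\binom{i+l}{i}x^iy^l\,\eta_j .$$

Expand $\psi(l,k)$ in the same way, with $l=i'+j'$, and put $N=i+i'$. Vandermonde's identity gives $\sum_i\binom{N+j'}{i}\binom{N+j}{N-i}=\binom{2N+j+j'}{N}$. So

$$\delta_a=(1-x-y)^2\sum_{j,j'\ge1}\eta_j\eta_{j'}\,y^{j+j'}\sum_{N\ge0}\binom{2N+j+j'}{N}(xy)^N .$$

For $0\le u<1/4$ and integers $m\ge0$, we have [12, Eq. (5.72)]

$$\sum_{N\ge0}\binom{2N+m}{N}u^N=\frac1{\sqrt{1-4u}}\left(\frac2{1+\sqrt{1-4u}}\right)^m .$$

This applies with $u=xy$ because $x+y<1$. It yields

$$\delta_a=\frac{(1-x-y)^2}{\sqrt{1-4xy}}\Bigl(\sum_{j\ge1}\eta_j\zeta^j\Bigr)^2 .$$

The number $\zeta$ is the smaller root of $x\zeta^2-\zeta+y$. This polynomial is negative at $1$, so $\zeta<1$. Summing the two geometric series and using (3.3) completes the proof. ∎

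## Appendix D: Proof of Theorem 4

Let $\tau_a(t):=\mathbb P(T_a>t)$. By (A.1) and (B.1),

$$\mathbb E[A_n]=r\sum_ap_a\sum_{t=1}^n\tau_a(t-1)\,\tau_a(n-t). \tag{D.1}$$

Give each letter $a$ the weight $1/p_a$, and put $M:=\max_a1/p_a$. Let $W_t$ be the total weight of the queue, with $W_t=0$ once it has emptied. If the head before step $t$ is $h$, then

$$W_t-W_{t-1}=\frac{1-D_t}{p_{Y_t}}-\frac{\mathbf 1\{Y_t=h\}}{p_h}. \tag{D.2}$$

This increment lies in $[-M,M]$. Its conditional mean is $rq-1$, whatever the nonempty queue contains.

*Proof of part 1.* Extend the sequences to all integers. By monotonicity, $A_n$ is at least the number of $t\in[1,n]$ that are anchors in every finite interval containing $t$. It is at most $2\ell$ plus the number of $t\in[1,n]$ that are anchors in $[t-\ell,t+\ell]$. Apply the ergodic theorem to both counts and let $\ell\to\infty$. By Theorem 2, both bounds give the stated limit. The same argument shows that the other probabilities in Table I are also limiting empirical fractions.

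*Proof of part 3.* The drift in (D.2) is negative, so Azuma's inequality gives $\tau_a(t)\le Ce^{-ct}$. Now use (D.1) and $\mathbb P(A_n\ge1)\le\mathbb E[A_n]$.

*Proof of part 2.* Here $rq=1$, so $W_t$ is a martingale. Define

$$U_{ab}(m):=\mathbb P\bigl(a\mathbf X_{[1,m]}\not\preceq\mathbf Y_{[1,m]},\ \ \mathbf X_{[1,m]}b\not\preceq\mathbf Y_{[1,m]}\bigr).$$

We establish three claims: (i) $\tau_a(t)=\Theta(t^{-1/2})$ and $\mathbb E[A_n]\to1/d$, (ii) $U_{ab}(m)=\Theta(1/m)$, and (iii) $\mathbb P(A_n\ge1)=\Theta(1/\log n)$.

*Proof of (i).* Since $rq=1$, equation (A.5) reads

$$1-z=rd\,\vartheta\sum_a\frac{1-\phi_a}{d+r\phi_a}.$$

As $z\uparrow1$ we have $\phi_a\to1$, and (A.4) gives $1-\phi_a\sim\vartheta/p_a$. With $\Lambda:=\sum_a1/p_a$, it follows that $1-z\sim rd\Lambda\vartheta^2$. Hence

$$\sum_{t\ge0}\tau_a(t)z^t=\frac{1-\phi_a}{1-z}\sim\frac{\gamma_a}{\sqrt{1-z}},\qquad \gamma_a:=\frac1{p_a\sqrt{rd\Lambda}} .$$

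For a monotone sequence, this asymptotic relation implies $\tau_a(t)\sim\gamma_a/\sqrt{\pi t}$, by the Tauberian theorem [13, Sec. XIII.5, Thm. 5]. Since $\int_0^1(u(1-u))^{-1/2}\,du=\pi$, the inner sum in (D.1) tends to $\gamma_a^2$. Therefore

$$\mathbb E[A_n]\to r\sum_ap_a\gamma_a^2=\frac1d=\frac q{q-1}.$$

*Proof of (ii).* Run a forward queue, started from $a$, through $[1,m]$ from left to right. Run a backward queue, started from $b$, from right to left. Then $U_{ab}(m)$ is the probability that neither empties. Each must survive the half of the interval that it reads first, so

$$U_{ab}(m)\le\tau_a(\lfloor m/2\rfloor)\,\tau_b(\lceil m/2\rceil)\le C/(m+1).$$

For the lower bound let $m$ be large, and take the largest $\ell=2^J-1$ with $3\ell\le m$. Split $[1,m]$ into consecutive intervals $I_1,I_2,I_3$ with $|I_1|=|I_3|=\ell$. Then $\ell\le|I_2|\le5\ell$.

*Step 1: leaving the ends.* For the forward queue, $\mathbb E[W_\ell]=1/p_a\ge1$. Orthogonality of martingale increments gives

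$$\mathbb E[W_\ell^2]\le M^2+M^2\sum_{t<\ell}\tau_a(t)\le C\sqrt\ell .$$

By (i), we can fix $\epsilon>0$ such that $\epsilon\sqrt\ell\,\tau_a(\ell)\le1/2$ for all $\ell$ and all letters $a$. Let $E_1:=\{W_\ell\ge\epsilon\sqrt\ell\}$. Then $\mathbb E[W_\ell\mathbf 1_{E_1}]\ge1/2$, and the Cauchy–Schwarz inequality gives $\mathbb P(E_1)\ge c/\sqrt\ell$.

Let $E_3$ be the corresponding event for the backward queue on $I_3$. It is independent of $E_1$ and satisfies the same bound.

*Step 2: crossing the middle.* Let $K$ be a large constant, to be fixed in Step 3, and put $\nu:=K/\sqrt\ell$. Let $\mathbb Q$ be the law obtained by raising the retention probability on $I_2$ to $r+\nu$. This is less than $1$ for large $m$.

Condition on any data on $I_1\cup I_3$ for which $E_1\cap E_3$ holds. Under $\mathbb Q$, the weight of either queue has drift $q\nu\ge2\nu$ on $I_2$. Let $Z_i$ be the sum of its first $i$ centered increments there. By Hoeffding's lemma, the process

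$$\exp\bigl(-2\nu(Z_i+\nu i)/M^2\bigr),$$

stopped if the queue empties, is a supermartingale. So, except with probability at most $e^{-2K\epsilon/M^2}$, we have $Z_i+\nu i>-\epsilon\sqrt\ell$ throughout. In that case the weight after $i$ steps exceeds $\nu i$.

Let $E_2$ be the event that both queues cross $I_2$ and leave it with weight at least $K\sqrt\ell$. For all large $K$, we conclude that

$$\mathbb Q(E_1\cap E_2\cap E_3)\ge\tfrac12\,\mathbb P(E_1)\mathbb P(E_3). \tag{D.3}$$

*Step 3: reaching the far ends.* Fix data on $I_1\cup I_2$ for which the forward queue enters $I_3$ with weight at least $K\sqrt\ell$. The data on $I_3$ still have their original law. Cut $I_3$, from left to right, into blocks of lengths $2^{J-1},\dots,2,1$.

Let $H_j$ be the event that the forward weight drops by at least $K\sqrt\ell\,2^{-(J-j)/8}/12$ across the block of length $2^j$. Since $\sum_{i\ge1}2^{-i/8}<12$, the queue can empty in $I_3$ only if some $H_j$ occurs. The change across this block has mean zero and variance at most $M^22^j$. So Chebyshev's inequality gives

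$$\mathbb P(H_j)\le CK^{-2}\,2^{-3(J-j)/4}.$$

The event $E_3$ requires the backward queue to survive the $2^j-1$ positions to the right of this block. That survival event is independent of $H_j$, and it has probability $\tau_b(2^j-1)\le C\ell^{-1/2}2^{(J-j)/2}$. Summing over $j$,

$$\mathbb P(E_3,\ \text{the forward queue empties in }I_3)\le CK^{-2}\ell^{-1/2},$$

where $C$ does not depend on $K$. By Step 1, we can fix $K$ so large that this is at most $\mathbb P(E_3)/8$, that the mirror statement holds for the backward queue, and that (D.3) holds.

Let $S$ be the event that $E_1\cap E_3$ holds and neither queue empties. Subtracting the two failure probabilities from (D.3) gives

$$\mathbb Q(S)\ge\tfrac14\,\mathbb P(E_1)\mathbb P(E_3).$$

*Step 4: returning to $\mathbb P$.* The likelihood ratio $L$ of $\mathbb Q$ with respect to $\mathbb P$ depends only on $I_2$, and

$$\mathbb E[L^2]=\bigl(1+\nu^2/(rd)\bigr)^{|I_2|}\le e^{5K^2/(rd)}.$$

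By the Cauchy–Schwarz inequality,

$$\mathbb Q(S)^2\le\mathbb P(S)\,\mathbb E[L^2\mathbf 1_{E_1\cap E_3}]=\mathbb P(S)\,\mathbb E[L^2]\,\mathbb P(E_1)\mathbb P(E_3).$$

Thus $U_{ab}(m)\ge\mathbb P(S)\ge c\,\mathbb P(E_1)\mathbb P(E_3)\ge c/m$ for all large $m$.

*Proof of (iii).* Let $t<t'$ be retained positions with letters $a$ and $b$, and let $I$ be the interval strictly between them. We claim that both are anchors if and only if

$$\mathbf X_{<t}a\not\preceq\mathbf Y_{<t},\quad a\mathbf X_I\not\preceq\mathbf Y_I,\quad \mathbf X_Ib\not\preceq\mathbf Y_I,\quad b\mathbf X_{>t'}\not\preceq\mathbf Y_{>t'}. \tag{D.4}$$

Necessity follows from (B.1), because an embedding within $I$ extends by true positions. Conversely, assume (D.4) and suppose that $a\mathbf X_{>t}\preceq\mathbf Y_{>t}$. By the second condition, the last symbol of $a\mathbf X_I$ is mapped to $t'$ or beyond. Then $b\mathbf X_{>t'}\preceq\mathbf Y_{>t'}$, contradicting the fourth condition. So $t$ is an anchor, and by symmetry so is $t'$.

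The probability that $t$ and $t'$ are anchors with letters $a$ and $b$ is therefore

$$r^2p_ap_b\,\tau_a(t-1)\,U_{ab}(t'-t-1)\,\tau_b(n-t').$$

By (i) and (ii), the sum of these probabilities over all pairs with $t'-t=m$ is at most $C/m$. Hence $\mathbb E[A_n^2]\le C\log n$, and

$$\mathbb P(A_n\ge1)\ge\frac{\mathbb E[A_n]^2}{\mathbb E[A_n^2]}\ge\frac c{\log n}.$$

For the upper bound, consider the event that $t$ is the first anchor and has letter $a$. By (D.4), it is the intersection of $\{a\mathbf X_{>t}\not\preceq\mathbf Y_{>t}\}$ with an event determined by the positions up to $t$. Given this event, the expected number of later anchors is

$$\sum_{t'>t}\sum_brp_b\,U_{ab}(t'-t-1)\,\frac{\tau_b(n-t')}{\tau_a(n-t)} .$$

Let $t\le(n+1)/2$. The ratio is at least $\tau_b(n)/\tau_a(n-t)\ge c$, so by (ii) the sum is at least $c\log n$ for large $n$. It follows that

$$\mathbb E[A_n]\ge c\log n\cdot\mathbb P\bigl(\text{some }t\le(n+1)/2\text{ is an anchor}\bigr).$$

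By reversal, the same bound holds for the other half of the sequence. Since $\mathbb E[A_n]$ is bounded, $\mathbb P(A_n\ge1)\le C/\log n$. ∎

## Appendix E: Proof of Theorem 5

*Proof of part 1.* Let $w_1,w_2,\dots$ be the symbols retained after $t$. Greedy matching embeds the longest possible prefix of $\mathbf X$ in $\mathbf Y_{\le t}$. So $\Delta_t\ge k$ if and only if $\mathbf X_{\le t}w_1\cdots w_k\preceq\mathbf Y_{\le t}$. Condition on all the data after $t$, holding their values fixed as $t$ grows. By Theorem 1,

$$\mathbb P(\Delta_t\ge k\mid\text{data after }t)\ \uparrow\ \prod_{i=1}^ks_{w_i}. \tag{E.1}$$

The $w_i$ are iid with law $(p_a)$, so averaging gives $\mathbb P(\Delta_t\ge k)\uparrow G^k$.

*Proof of part 2.* If $\Delta_t=j$, the algorithm is waiting for $w_{j+1}$. By (E.1), this case has limiting conditional probability $s_{w_1}\cdots s_{w_j}(1-s_{w_{j+1}})$. The limit may be exchanged with the sum over $j$, because $\mathbb P(\Delta_t\ge j)\le G^j$.

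The next $k$ positions are all unmatched exactly when none of them carries the letter $a:=w_{j+1}$. In that case, the true position of $w_{j+1}$ is $t+k+i+1$ for some $i\ge0$. Now average over the data after $t$:

- Each of the first $k$ positions contributes $\beta_a:=\sum_{b\ne a}\mu_b=1-\theta-\mu_a$.
- Each of the next $i$ positions contributes $\sum_b\mu_b=1-\theta$.
- The last position contributes $rp_a(1-s_a)$.

Summing over $i$ and $a$ gives $\sum_a\pi_a\beta_a^k$, where by (3.1)

$$\pi_a:=\frac{rp_a(1-s_a)}\theta=\frac{rs_a}{d+rs_a}.$$

*Proof of part 3.* We have $\sum_a\pi_a=F(\theta)=1$ and $\sum_a\pi_a\beta_a=1-\theta-rG=d$. An iid limit requires $\sum_a\pi_a\beta_a^2=d^2$, which forces all the $\beta_a$ to be equal. Then the $\mu_a$ are equal. By (3.2) so are the $s_a$, and hence so are the $p_a$.

Conversely, let the letters be equiprobable. We claim that, given $(D_i,\widehat D_i)_{i\le t}$, the data after $t$ have their original law. For bits, closely related statements are [4, Lemma 3.3] and [5, Lemma 2.3].

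The claim follows by induction on $t$. If $\Delta_t=0$ and $D_{t+1}=0$, the next match is certain. In every other case, the awaited symbol comes from a position after $t+1$, and $Y_{t+1}$ is uniform and independent of those positions. The match then has probability $1/q$, whatever the data after $t+1$ are. In neither case does the outcome reveal anything about those data, which proves the claim.

Thus $(\Delta_t)$ is a birth–death chain whose steps are labelled by $(D_t,\widehat D_t)$. It moves up, with label $(1,0)$, with probability $d/q$. From a positive state it moves down, with label $(0,1)$, with probability $r(1-1/q)$. Otherwise it stays in place, with label $(0,0)$ or $(1,1)$. The limiting law in part 1 is geometric with ratio $d/((q-1)r)$, so it satisfies detailed balance.

We finish with Reich's reversal argument [14]. Reverse time in the stationary chain, so that up and down steps are exchanged, and keep the labels of the steps that stay in place. By detailed balance this operation preserves the law. It also exchanges $\mathbf D$ with the time reversal of $\widehat{\mathbf D}$. Hence $\widehat{\mathbf D}$ is iid Bernoulli$(d)$ in the stationary chain. Since $\Delta_t$ converges in law to the stationary distribution, the result follows. ∎
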